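# Order-Optimal Shape Functions in Sampled-data in Space Control of a Weakly Damped Uncertain String

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how the shape of a sampled-data in space control law affects the number of point sensors it needs. The plant is a semilinear string of length $l$ with fixed ends. Its unknown elasticity satisfies $a(x)\ge1$, with no prescribed upper bound. Its unknown time-varying stiffness is bounded in modulus by $M$, and its damping lies between $b$ and a fixed multiple of $b$. Each sensor measures the displacement and drives its own sampling interval through a static gain profile of modulus at most $K$. For small $b$ and sufficiently large $Kb^2/M^2$, the least number of sensors needed for robust exponential stability is, up to absolute constant factors,

$$\frac{lM}{b}+\frac{lM^2}{b^3\,\ln(Kb^2/M^2)\,\sqrt{\ln(K/b^2)}}.$$

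The lower bound covers all partitions, sensor positions and measurable profiles, including sign-changing ones. This order is attained by a profile that decays like the inverse distance to the sensor. Constant and cosine profiles do not attain it in general.

## I. Introduction

The paper deals with a string that is controlled from finitely many point measurements of its displacement. Each measurement is multiplied by a shape function and applied as a force near the sensor. We ask how many sensors a good shape can save, and which shape is best.

Robust control of semilinear parabolic systems from point measurements is developed in [1] with piecewise constant shapes and linear matrix inequalities (LMIs). A related approach based on determining parameters is given in [2]. It is extended to wave equations in [3], where local averages or Fourier modes are used under viscous damping, and point values are used under strong damping. For viscously damped wave and beam equations with point measurements, LMI conditions are obtained in [4], [5].

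Furtat and Gushchin [6] treat the shape as a design parameter for parabolic and hyperbolic systems with unknown coefficients. They propose shapes concentrated near the sensors in order to reduce control costs. The stability conditions in [1]–[6] are sufficient ones, so they cannot show that one shape needs fewer sensors than another. Moreover, the hyperbolic LMIs of [6] become infeasible when the damping is weak (Remark 2).

Under weak damping two requirements compete. The feedback must raise all natural frequencies to the order $M/b$, since otherwise the unknown stiffness can excite parametric resonance. But the force is not applied exactly where the displacement is measured, so a strong feedback can itself cause flutter. Our contribution is as follows:

1. we give explicit stability conditions, and a shape of inverse-distance type that satisfies them;
2. we prove that, under weak damping, no static law of this form with the same gain bound needs fewer sensors by more than a constant factor;
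3. we find the corresponding orders for the constant shape of [1] and for the cosine shape underlying [6].

Several ingredients are classical. Flutter through the merging of two frequencies is described in [7]. Trapping of waves by an oscillating coefficient is used in [8] to disprove observability estimates. The resonant solution in Lemma 2 is of the type used in [9]. To our knowledge, the bound that flutter imposes on a shape function (Lemma 4), the matching estimate (Lemma 1) and the resulting sensor count are new.

Section II states the problem and Section III describes the control laws. Sections IV and V prove the upper and lower bounds. Section VI addresses well-posedness, Section VII compares the shapes, and Section VIII concludes.

*Notation.* The norm and inner product of $L_2(0,l)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_I$ is the norm of $L_2(I)$. We write $\langle g,y\rangle=\int gy\,dx$, and $z^*$ is the complex conjugate of $z$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute, and $A\asymp B$ means $cB\le A\le CB$.

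## II. Problem formulation

### A. Model

Consider the equation

$$
\begin{aligned}
&z_{tt}=(a(x)z_x)_x+\phi(z,x,t)z-d(z,x,t)z_t+u(x,t)+f(x,t),\\
&z(0,t)=z(l,t)=0.
\end{aligned}\tag{1}
$$

Here $u$ is the control and $f\in L_\infty(0,\infty;L_2(0,l))$ is a disturbance. The coefficients are unknown. We call them *admissible* if they are of class $\mathcal C^1$ and

$$a\ge1,\qquad |\phi|\le M,\qquad b\le d\le\chi b,$$

where $M>0$, $b>0$ and $\chi\ge1$ are known. The energy is $E(t)=\int_0^l(az_x^2+z_t^2)\,dx$.

**Remark 1.** System (1) is the hyperbolic model of [6] without the convective term. A general bound $a\ge\underline a>0$ reduces to ours on replacing $l$ by $l/\sqrt{\underline a}$. As in the problem statement of [6], no upper bound on $a$ is prescribed. Our lower bounds use this freedom.

### B. Objective

Choose points $0=x_0<\dots<x_N=l$ and sensors $\bar x_j\in(x_j,x_{j+1})$. The interval $[x_j,x_{j+1})$ is called the $j$th cell. Only the values $z(\bar x_j,t)$ are measured.

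A control law is *stabilizing* if there are $C_0,\gamma_0>0$ such that

$$E(t)\le C_0\Big(e^{-\gamma_0t}E(0)+\operatorname*{ess\,sup}_{s\le t}\|f(\cdot,s)\|^2\Big)\tag{2}$$

for all admissible coefficients and all solutions.

For the lower bounds much less is required. A law is *weakly stabilizing* if no solution grows exponentially when $f=0$, $d\equiv b$, $a$ is admissible, and $\phi=\phi(t)$ is admissible and periodic.

The objective is to find the least $N$ for which a stabilizing law of the form (3) below exists, when $l,M,\chi$ are fixed and $b$ is small.

## III. Control law design

Following [6], we use the law

$$u(x,t)=-K\varphi^j(x)\,z(\bar x_j,t),\qquad x\in[x_j,x_{j+1}),\tag{3}$$

where $K>0$ and the real measurable shapes satisfy $|\varphi^j|\le1$. Let $g_j$ equal $K\varphi^j$ on the $j$th cell and zero elsewhere, and let $g=\sum_jg_j$. In the examples, $\xi=x-\bar x_j$.

*Example 1.* The constant shape $\varphi^j\equiv1$ gives the law of [1].

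*Example 2.* The cosine shape is $\varphi^j=\cos^2(\pi\xi/2\rho_j)$ for $|\xi|\le\rho_j$ and zero otherwise, with support in the closed cell. It is the shape of [6, Example 2] at zero measurement.

*Example 3.* The proposed shape is

$$\varphi^j=\frac{\varepsilon}{\sqrt{\varepsilon^2+\xi^2}}\,\cos^2\frac{\pi\xi}{2\rho}\quad\text{for }|\xi|\le\rho,\tag{4}$$

and zero otherwise. It is of class $\mathcal C^1$ and equals one at the sensor. For $\varepsilon\ll|\xi|\ll\rho$ it behaves like $\varepsilon/|\xi|$, so each dyadic range of distances carries about the same area.

The results are expressed through the quantities

$$k=\frac{Kb^2}{M^2},\qquad \nu=\frac M{b^2},\qquad \Lambda=\ln\frac K{b^2}=\ln(k\nu^2),$$

$$\mathcal N=\frac{lM}b\left(1+\frac{\nu}{\ln(2+k)\sqrt\Lambda}\right).\tag{5}$$

## IV. Main result on the sufficient number of sensors

**Theorem 1.** Let $\Omega=4M/b\ge\chi b$.

(a) Suppose all cells have length at most $\Delta$. Suppose also that for some $\eta,\rho>0$, some $m\ge1$ and all $j$,

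$$0\le g_j(x)\le\frac{\eta}{|x-\bar x_j|},\qquad g_j(x)=0\ \text{ for }|x-\bar x_j|>\rho,\tag{6}$$

$$\int g_j\,dx\ge8\Omega^2\Delta,\qquad 2\Omega\Delta\le1,\tag{7}$$

$$16\eta\le b\sqrt m,\qquad \mu:=N\eta\rho\,e^m\le\frac1{32\chi}.\tag{8}$$

Then the law (3) is stabilizing.

(b) There are an absolute constant $k_0$ and a number $b_0(l,M,\chi)>0$ with the following property. If $b\le b_0$ and $k\ge k_0$, then there is a stabilizing law with shape (4), equal cells, central sensors and $N\le C\mathcal N$.

The proof rests on one lemma. For complex $z\in H^2\cap H^1_0$, put $z_j=z(\bar x_j)$ and

$$Lz=-(az')'+\sum_jg_jz_j.$$

**Lemma 1.** Under (6)–(8),

$$\operatorname{Re}(Lz,z)\ge\max\Big\{2\Omega^2\|z\|^2,\ \tfrac12\int a|z'|^2\Big\}.\tag{9}$$

If moreover $\omega>0$, $\|z'\|\le2\omega\|z\|$ and $F=Lz-\omega^2z$, then

$$|\operatorname{Im}(Lz,z)|\le\frac1{8\chi}\|F\|\,\|z\|+\frac{b\omega}4\|z\|^2.\tag{10}$$

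*Proof.* Each sensor divides its cell into two parts, which we call half-cells. On a half-cell $H$ let $\xi=|x-\bar x_j|$. Then $|z-z_j|^2\le\xi\|z'\|_H^2$.

Since $2\operatorname{Re}(z_jz^*)\ge|z_j|^2-|z-z_j|^2$ and $\eta\rho\le1$, we get

$$\operatorname{Re}(Lz,z)\ge\tfrac12\int a|z'|^2+4\Omega^2\Delta\sum_j|z_j|^2.$$

Together with $\|z\|^2\le2\Delta\sum_j|z_j|^2+\Delta^2\|z'\|^2$ and (7), this gives (9).

Next, put $q=\operatorname{Im}(z_j^*z)$ on the $j$th cell and $S=\int g|q|$. Then $|\operatorname{Im}(Lz,z)|\le S$. The energy flux $J=\operatorname{Im}(az^*z')$ satisfies $J(0)=0$ and $J'=-gq-\operatorname{Im}(z^*F)$. Hence

$$|J|\le S+\|F\|\,\|z\|.\tag{11}$$

Because $g|z_j|^2$ is real, the feedback drops out of the equation for $q$:

$$(aq')'+\omega^2q=-\operatorname{Im}(z_j^*F),\qquad q(\bar x_j)=0,\qquad (aq')(\bar x_j)=J(\bar x_j).$$

Fix $H$. Let $I$ be the part of $H$ where $\xi\le\min\{\rho,m/\omega\}$, and let $r$ be its length. Integrating twice, using $a\ge1$, and comparing with the corresponding Volterra equation, we obtain on $I$

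$$|q|\le B\,\frac{\sinh\omega\xi}{\omega}\le B\,\frac{e^m}{2m}\,\xi,\qquad B=|J(\bar x_j)|+|z_j|\sqrt r\,\|F\|_I.$$

Put $Z_H=\|z\|_H+\|z'\|_H/\omega$. The trace inequality $\sqrt r|z_j|\le\|z\|_I+r\|z'\|_I$ gives $\sqrt r|z_j|\le mZ_H$. Therefore

$$\int_Ig|q|\le\frac\mu{2N}\big(|J(\bar x_j)|+Z_H\|F\|_H\big).$$

If $g$ does not vanish on $H\setminus I$, then $r=m/\omega$. The trace inequality on an interval of length $1/\omega$ then gives $|z_j|\le\sqrt\omega\,Z_H$. Also $\|g\|_{H\setminus I}\le\eta\sqrt{\omega/m}$ by (6). Thus

$$\int_{H\setminus I}g|q|\le\frac{b\omega}{16}Z_H\|z\|_H.$$

Sum over the $2N$ half-cells, and use (11) and $\sum Z_H^2\le9\|z\|^2$:

$$S\le\mu S+\tfrac52\mu\|F\|\,\|z\|+\tfrac3{16}b\omega\|z\|^2.$$

Inequality (10) now follows from (8). ∎

*Proof of Theorem 1.* (a) We first study the nominal system

$$y_{tt}+\chi b\,y_t+Ly=v.\tag{12}$$

By (9), an eigenvalue of $L$ has the form $\lambda=\omega^2+i\lambda_2$ with $\omega>0$, and its eigenfunction satisfies $\|z'\|\le2\omega\|z\|$. Then (10) gives $|\lambda_2|<b\omega$.

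On the other hand, a root $s$ of $s^2+\chi bs+\lambda=0$ with $\operatorname{Re}s\ge0$ would give $|\lambda_2|\ge b|\operatorname{Im}s|\ge b\omega$. So the generator of (12) has no eigenvalue in the closed right half-plane. It is a bounded finite-rank perturbation of the generator of an exponentially stable semigroup. For such generators, the absence of these eigenvalues implies exponential stability [10, Sec. V.3].

Let $\mathcal P_\omega=L-\omega^2+i\chi b\omega$. We claim that for real $\omega$

$$\|\mathcal P_\omega z\|\ge(\chi-\tfrac12)\,b\,\max\{|\omega|,\Omega\}\,\|z\|.\tag{13}$$

We may take $\omega\ge0$ and $\|z\|=1$. For $\omega\le\Omega$, (9) gives $\|\mathcal P_\omega z\|\ge\Omega^2\ge\chi b\Omega$.

For $\omega>\Omega$ we may assume $\|\mathcal P_\omega z\|\le\chi b\omega$. Then $\|F\|\le2\chi b\omega$, and (9) gives $\|z'\|^2\le2\omega^2+2\chi b\omega\le4\omega^2$. Now (10) yields $\operatorname{Im}(\mathcal P_\omega z,z)\ge\chi b\omega-b\omega/2$, which proves (13).

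Let $\|\cdot\|_T$ be the norm of $L_2((0,l)\times(0,T))$. By Plancherel's theorem, causality, (13) and (9), solutions of (12) with zero initial data satisfy

$$\max\{\Omega\|y\|_T,\|y_t\|_T\}\le\frac{\|v\|_T}{(\chi-\frac12)b},\qquad \|\sqrt a\,y_x\|_T\le C'\|v\|_T.\tag{14}$$

In this proof $C'$ denotes constants that depend only on $l,M,b,\chi,K$.

Evaluate $\phi$ and $d$ along a given solution of (1), (3). This produces a linear equation with bounded coefficients. Let $z$ be any solution of that equation with $f=0$. It satisfies $\dot E\le C'E$.

Take a smooth $\zeta(t)$ that vanishes near $t=0$ and equals one for $t\ge1$. Then $y=\zeta z$ solves (12) with zero data and

$$v=\phi y+(\chi b-d)y_t+f_0,\qquad f_0=2\zeta'z_t+(\zeta''+d\zeta')z.$$

Since $M/\Omega=b/4$, (14) gives

$$\|v\|_T\le\frac{\chi-3/4}{\chi-1/2}\,\|v\|_T+C'E(0)^{1/2}.$$

Hence $\int_0^\infty E\le C'E(0)$. The same argument gives $\int_t^\infty E\le C'E(t)$ for every $t$, so this integral decays exponentially. Since $E(t)\le C'\int_{t-1}^tE$ for $t\ge1$, so does $E$. The estimate holds from any initial time, and Duhamel's formula gives (2).

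(b) Choose

$$m=\frac\Lambda8,\qquad \eta=\frac{b\sqrt m}{16},\qquad \varepsilon=\frac\eta K,\qquad \rho=\varepsilon\sqrt k,$$

$$\Delta_0=\min\Big\{\frac1{2\Omega},\frac{\eta\ln k}{16\Omega^2}\Big\},\qquad N=\lceil l/\Delta_0\rceil,\qquad \Delta=l/N.$$

For small $b$ we have $m\ge1$, $\Delta_0/2\le\Delta\le\Delta_0$ and $N\le C\mathcal N$. Moreover,

$$\frac\rho{\Delta_0}=\max\Big\{\frac{\sqrt m}{2\nu\sqrt k},\ \frac{256}{\sqrt k\ln k}\Big\}\le Ck^{-1/4}.$$

So for large $k_0$ the support of (4) fits in the cell. Condition (6) is clear. Condition (7) holds because

$$\int g_j\ge\eta\operatorname{arsinh}\frac{\rho}{2\varepsilon}\ge\frac\eta2\ln k.$$

Finally,

$$\mu\le Clb\sqrt\Lambda\,(k\nu^2)^{1/8}k^{-1/4}\le Cl(Mb)^{1/3}.$$

Thus (8) holds for small $b$, uniformly in $k\ge k_0$. ∎

**Remark 2.** The LMIs of [6, Theorem 2] do not cover weak damping. In the notation of [6], their diagonal entries force $0<p\le4b$ and $K\bar R\le4b$. The minor formed by the first and third rows, taken at $\phi=\pm M$, then requires $M+|K-1|\le2b\sqrt K+O(b^2)$. For fixed $M>0$ and small $b$, this fails for every $K$.

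## V. Main result on the necessary number of sensors

**Theorem 2.** There is $b_0(l,M)>0$ such that, for $b\le b_0$, every weakly stabilizing law (3) satisfies

$$k\ge c,\qquad \int_0^l|g|\,dx\ge c\,\frac{lM^2}{b^2},\qquad N\ge c\,\mathcal N.\tag{15}$$

The partition, the sensor positions and the shapes $|\varphi^j|\le1$ are arbitrary.

By Theorems 1 and 2, the least number of sensors is $\asymp\mathcal N$ for small $b$, uniformly in $k\ge k_0$.

We need three lemmas. Throughout this section the law is weakly stabilizing and $l_0=32b/M$. We take $b$ so small that $bl$, $l_0/l$ and $1/\nu$ are below suitable absolute constants.

It is convenient to use the compliance $\sigma=1/a$ and to allow it to vanish. For a measurable $\sigma:[0,l]\to[0,1]$ that is not zero almost everywhere, consider the transposed eigenvalue problem

$$
\begin{gathered}
y'=\sigma p,\qquad p'=-\lambda y\quad\text{between the sensors},\\
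p(\bar x_i+)-p(\bar x_i-)=\langle g_i,y\rangle,\qquad y(0)=y(l)=0,
\end{gathered}\tag{16}
$$

with $y$ continuous. A solution of the first line that has no jumps is called *free*.

If $\sigma=0$ outside an interval, (16) reduces to the Dirichlet problem on that interval. Only the sensors in its interior then matter.

**Lemma 2.** No eigenvalue of (16) lies in $(0,16/l_0^2]$, and none satisfies $(\operatorname{Im}\lambda)^2>b^2\operatorname{Re}\lambda$.

*Proof.* Let $\mathcal U$ be the set of $\lambda\in\mathbb C$ for which

$$\ddot q+b\dot q+(\lambda-\phi(t))q=0\tag{17}$$

has a Floquet multiplier of modulus greater than one for some admissible periodic $\phi(t)$. This set is open.

Taking $\phi=0$ shows that $\mathcal U$ contains all $\lambda$ with $(\operatorname{Im}\lambda)^2>b^2\operatorname{Re}\lambda$. It also contains $\lambda=\omega^2$ for $0<\omega\le4/l_0$. Indeed, (17) holds with

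$$q=e^{bt/2+(b/2\omega)\sin2\omega t}\cos\omega t,\qquad \phi=-4b\omega\sin2\omega t+4b^2\cos^4\omega t-b^2/4,$$

and $|\phi|\le M/2+4b^2\le M$.

Suppose first that $\sigma=1/a$ with $a$ admissible, and let $y$ be an eigenfunction. For every complex solution $z$ of the closed loop with $\phi=\phi(t)$, $d\equiv b$ and $f=0$, the function $q=\langle z,y\rangle$ solves (17). Its initial data can be chosen freely. Hence $\lambda\notin\mathcal U$.

For general $\sigma$, regard $p(0)$ and the $N$ jumps as unknowns. The eigenvalues are then the zeros of a determinant $D_\sigma(\lambda)$ of order $N+1$. It is entire in $\lambda$ and depends continuously on $\sigma\in L_1$, locally uniformly in $\lambda$.

The determinant is not identically zero. Indeed, for real $\lambda$ a real eigenfunction satisfies

$$\|y'\|^2-\lambda\|y\|^2\le\int\sigma p^2-\lambda\|y\|^2\le Kl\,\|y'\|\,\|y\|,$$

which excludes $\lambda<-K^2l^2$.

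Now approximate $\sigma$ in $L_1$ by reciprocals of admissible coefficients. By Hurwitz's theorem, $D_\sigma$ has no zero in $\mathcal U$. ∎

Define $\Gamma_i$ by $\Gamma_i''=g_i$ and $\Gamma_i(\bar x_i)=\Gamma_i'(\bar x_i)=0$. Fix a small absolute constant $\delta>0$. The constants in Lemmas 3 and 4 and in their proofs do not depend on it. A closed interval $I\subset[0,l]$ is called *quiet* if

$$\sum_{\bar x_i\in I}\max_I|\Gamma_i|\le\delta.$$

In particular, $I$ is quiet if $|I|\int_I|g|\le\delta$.

Let $X(I)$ be the space of Lipschitz functions on $\mathbb R$ that vanish outside $I$ and have finite norm $\|y\|_X=\operatorname{Var}_{\mathbb R}y'$. Integration by parts gives $\langle g_i,y\rangle=\int\Gamma_i\,dy'$. Thus, for a quiet interval,

$$\sum_{\bar x_i\in I}|\langle g_i,y\rangle|\le\delta\|y\|_X,\qquad y\in X(I).\tag{18}$$

Multiplying all lengths by $\omega$ divides $\lambda$ and $g_i$ by $\omega^2$, and divides $\langle g_i,y\rangle$ by $\omega$. It preserves the values of $\Gamma_i$, and hence quietness.

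**Lemma 3.** No interval of length $l_0$ is quiet.

*Proof.* Suppose $I$ is such an interval, and rescale it to unit length. Take $\sigma=1$ on $I$ and $\sigma=0$ elsewhere. Let $\mathcal G$ denote both the Dirichlet Green function of $-d^2/dx^2$ on $I$ and its integral operator. Problem (16) becomes

$$(1+\mathcal B)y=\lambda\mathcal Gy,\qquad \mathcal By=\sum_{\bar x_i\in I}\langle g_i,y\rangle\,\mathcal G(\cdot,\bar x_i).$$

By (18), $\|\mathcal B\|\le2\delta$ on $X(I)$. The fixed compact operator $\mathcal G$ has the algebraically simple eigenvalue $\pi^{-2}$. For small $\delta$, the real operator $(1+\mathcal B)^{-1}\mathcal G$ therefore has a real eigenvalue greater than $1/16$. This contradicts Lemma 2. ∎

The next lemma limits the area that a shape can place at distances of order $r$ from its sensor. Let $w_r$ be the piecewise linear tent with support $[2r,8r]$ and peak $w_r(4r)=1$.

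**Lemma 4.** Place the origin at $\bar x_j$, and let $0<r<h:=x_{j+1}-\bar x_j$. If $[-r/100,r/100]$ and $[0,8r]$ are quiet, then

$$|\langle g_j,w_r\rangle|\le Cb\sqrt{\ln\frac1{br}}+\frac{C\delta}r\max_{[0,8r]}|\Gamma_j|.\tag{19}$$

The last term can be omitted if $8r\le h$. The mirror statement holds to the left of the sensor.

*Proof.* We build two resonators with the same frequency, one at the sensor and one under the tent, and separate them by a reflecting barrier. If (19) fails, the feedback reverses the sign of their coupling in one direction, and flutter results.

Let $C_1$ be a large absolute constant, fixed in Step 4. Let $n$ be the largest integer with $\sqrt n\,2^{-n}\ge C_1br$. Since $br\le bl$ is small, $n$ is large, and

$$C_1br\le\sqrt n\,2^{-n}\le2C_1br,\qquad n\le C\ln\frac1{br}.\tag{20}$$

Put $\alpha=\pi(3n+5)/2$ and $\omega=\alpha/r$. Multiply all lengths by $\omega$, so that $r$ becomes $\alpha$. Write $\lambda=1+\tau$, where $\tau$ ranges over a complex disc of small absolute radius.

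*Step 1: the barrier.* On $[0,2\pi]$ take either $\sigma=1$ or $\sigma=1/4$. At $\tau=0$, the transfer matrix of $(y,p)$ across this first layer is plus or minus the identity, respectively.

On $[2\pi,\alpha]$ alternate a layer of length $\pi/2$ with $\sigma=1$ and a layer of length $\pi$ with $\sigma=1/4$. This gives $n$ periods and one further layer. At $\tau=0$ the two kinds of layer act by

$$(y,p)\mapsto(p,-y),\qquad (y,p)\mapsto(p/2,-2y).$$

The period matrix is therefore $\operatorname{diag}(-1/2,-2)$. Its eigenvalues and eigenvectors continue analytically in $\tau$.

Let $(y_1,p_1)$ and $(y_2,p_2)$ be the corresponding decaying and growing free solutions on $[0,\alpha]$, normalized by $y_1(0)=y_2(\alpha)=1$. Then

$$|y_1|+|p_1|\le Ce^{-cx},\qquad |y_2|+|p_2|\le Ce^{-c(\alpha-x)},\tag{21}$$

and both $p_1(0)$ and $p_2(\alpha)$ are $O(\tau)$. For $n|\tau|\le1$,

$$
\begin{aligned}
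(y_1,p_1)(\alpha)&=\theta\,[(0,-1)+O(n\tau)],\\
(y_2,p_2)(0)&=\theta\,[(0,1)+O(n\tau)],
\end{aligned}\tag{22}
$$

where $|\theta|=2^{-n}$. The two choices of the first layer give opposite signs of $\theta$.

Every analytic family of free solutions satisfies

$$(y\,\partial_\tau p-p\,\partial_\tau y)'=-y^2.\tag{23}$$

Continuing the periodic pattern to infinity and integrating (23) for $y_1$, we find that $\partial_\tau p_1(0)>0$ at $\tau=0$.

*Step 2: the end pieces.* On $[-\alpha_0,0]$ take $\sigma=1$, where $\alpha_0\in[\pi/4,3\pi/4]$. The free solution $y_L^0$ with end values $0$ and $1$ has $p(0)=\sqrt\lambda\cot(\sqrt\lambda\,\alpha_0)$.

Let $\beta\in\{4\alpha,8\alpha\}$. Let $\psi$ equal one on $[\alpha,\beta/2]$ and decrease linearly to zero at $\beta$. On $(\alpha,\beta)$ take

$$\sigma(x)=-s\,\psi'(x)\Big/\int_\alpha^x\psi,$$

with $s$ in a small fixed real neighbourhood of $1$. Then $0\le\sigma\le s/(2\alpha^2)\le1$ on this piece. Outside $[-\alpha_0,\beta]$ take $\sigma=0$.

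In the variables $x/\alpha$ and $p/(\lambda\alpha)$, the free equation on $[\alpha,\beta]$ depends only on $\lambda s$ and on $\beta/\alpha\in\{4,8\}$. For $\lambda s=1$ it is solved by $y=\psi$ with $p(\alpha)=0$. Hence the free solution $y_R^0$ with end values $1$ and $0$ has

$$p(\alpha)=\lambda\alpha\,W(\lambda s),$$

where $W$ is one of two fixed analytic functions. We have $W(1)=0$, and (23) gives $W'(1)=\alpha^{-1}\int_\alpha^\beta\psi^2\ge1$.

The end pieces may contain other sensors, and we now account for them. Continue $y_L^0$ by $1-x$ on $[0,1]$ and $y_R^0$ by $x/\alpha$ on $[0,\alpha]$, and continue both by zero elsewhere. These functions are supported in the first and second quiet interval, respectively. Their norms are $\|y_L^0\|_X=O(1)$ and $\|y_R^0\|_X=O(1/\alpha)$. The continuations do not affect $\langle g_i,\cdot\rangle$ for $i\ne j$, because $[0,\alpha]$ lies in the $j$th cell.

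On either piece, let $\mathcal G(\cdot,x)$ be the solution with zero end values whose only jump of $p$ is $-1$ at $x$. Its $X$-norm and its $p$-component are $O(1)$. Solve

$$y=y^0-\sum_i\langle g_i,y\rangle\,\mathcal G(\cdot,\bar x_i),$$

where the sum runs over the sensors inside the piece. By (18) the Neumann series converges, and

$$\|y-y^0\|_X+\sum_i|\langle g_i,y\rangle|=O(\delta\|y^0\|_X).\tag{24}$$

We obtain functions $y_L,y_R$ with unchanged end values and with the jumps required by (16). Their values of $p$ at $0-$ and at $\alpha$ are

$$P_L=\sqrt\lambda\cot(\sqrt\lambda\,\alpha_0)+O(\delta),\qquad P_R=\lambda\alpha W(\lambda s)+O(\delta).$$

All these quantities are analytic in $\tau$, real for real $\tau$, and continuous in $s$ and $\alpha_0$. Continuity persists when $-\alpha_0$ crosses a sensor, because the corresponding Green function then vanishes.

*Step 3: tuning.* For $i=1,2$, extend $y_i$ to a function $Y_i$ by $y_i(0)y_L$ on the left and by $y_i(\alpha)y_R$ on the right. It satisfies (16) except at $0$ and $\alpha$, where the defects are

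$$\Phi_i=p_i(0)-P_Ly_i(0)-\langle g_j,Y_i\rangle,\qquad \Psi_i=P_Ry_i(\alpha)-p_i(\alpha).$$

Thus each zero of

$$D(\tau)=\Phi_1\Psi_2-\Phi_2\Psi_1$$

gives an eigenvalue. By (21) and (24), $\|Y_i\|_X=O(1)$. Since $|\Gamma_j|\le\delta$ on the support of $Y_i$, we have $\langle g_j,Y_i\rangle=O(\delta)$.

At $\tau=0$ we have $\Psi_2=\alpha W(s)+O(\delta)$ and $\Phi_1=-\cot\alpha_0+O(\delta)$. By the intermediate value theorem, we can choose first $s=1+O(\delta)$ and then $\alpha_0=\pi/2+O(\delta)$ so that both vanish. The choice of $s$ does not depend on the first layer. If $8r\le h$, the right piece contains no sensor and we take $s=1$.

Cauchy's estimates now give, at $\tau=0$,

$$\partial_\tau\Phi_1=\partial_\tau p_1(0)+\frac\pi4+O(\delta)\asymp1,\qquad \partial_\tau\Psi_2=\alpha\big(W'(1)+O(\delta)\big)+O(1)\asymp n.$$

Consequently,

$$\Phi_1\Psi_2=A\tau^2(1+O(\tau)),\qquad A\asymp n.\tag{25}$$

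*Step 4: flutter.* Let $\gamma=O(\delta)$ be the value of $\langle g_j,Y_2\rangle$ at $\tau=0$. For $n|\tau|\le1$ we have $P_R=\Psi_2+p_2(\alpha)=O(n\tau)$, and (22) gives

$$\Psi_1=\theta(1+O(n\tau)),\qquad \Phi_2=\theta-\gamma+O(n\theta\tau)+O(\tau).\tag{26}$$

Suppose that $\gamma/\theta\ge2$, and put $\tau_*=\sqrt{\theta(\gamma-\theta)/A}$. Then

$$c\,\frac{2^{-n}}{\sqrt n}\le\tau_*\le C\min\Big\{2^{-n/2},\frac{|\gamma-\theta|}{\sqrt n}\Big\}.$$

On the circle $|\tau-i\tau_*|=\tau_*/2$, relations (25) and (26) yield

$$D(\tau)/A=\tau^2+\tau_*^2+O(n^{-1/2}\tau_*^2),$$

while $|\tau^2+\tau_*^2|\ge3\tau_*^2/4$. By Rouché's theorem, $D$ has a zero inside this circle.

By (20), this zero satisfies $\omega\operatorname{Im}\tau\ge cC_1b$, where $c$ does not depend on $C_1$. Fix $C_1$ so that $cC_1\ge2$. In the original units, the eigenvalue $\omega^2(1+\tau)$ then violates Lemma 2.

Hence $\gamma/\theta<2$ for both choices of the first layer. At $\tau=0$, the two functions $Y_2$ vanish for $x\le0$, coincide for $x\ge2\pi$, and differ by $O(2^{-n})$ in the $X$-norm. So the two values of $\gamma$ differ by $O(\delta2^{-n})$. Since the two signs of $\theta$ are opposite,

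$$|\gamma|\le3\cdot2^{-n}.$$

Finally, fix the first layer and take $\tau=0$. Subtract the function $Y_2$ for $\beta=4\alpha$ from the one for $\beta=8\alpha$. The difference is $w_\alpha$ plus a remainder in $X([\alpha,8\alpha])$. By (24) and $s=1+O(\delta)$, the remainder has norm $O(\delta/\alpha)$. It is zero if $8r\le h$. Thus

$$|\langle g_j,w_\alpha\rangle|\le6\cdot2^{-n}+C\delta\alpha^{-1}\max_{[0,8\alpha]}|\Gamma_j|.$$

Multiplying by $\omega=\alpha/r$ and using (20), we obtain (19). ∎

*Proof of Theorem 2.* By Lemma 3, $l_0\int_I|g|>\delta$ for every interval $I$ of length $l_0$. Since $Kl_0^2=1024k$, the first two inequalities in (15) follow. In particular, $\Lambda$ is large. Put

$$\eta_1=b\sqrt\Lambda,\qquad \varepsilon_1=\eta_1/K.$$

For $r\ge\varepsilon_1$, the first term in (19) is at most $C\eta_1$.

*Choice of a window.* Surround each sensor by the closed interval of radius $(x_{j+1}-x_j)/100$. Slide a window of length $l_0$ along $[0,l]$. The positions in which an endpoint lies in one of these neighbourhoods have measure at most $l/25$. By Markov's inequality, the positions with more than $4Nl_0/l$ sensors in the window have measure at most $l/4$.

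So there is a window $I_0$ that contains $N_0\le4Nl_0/l$ sensors, together with their neighbourhoods. It is not quiet, so $N_0\ge1$ and

$$N\ge\frac{l}{4l_0}.\tag{27}$$

The function

$$\Theta(R)=\sum_{\bar x_j\in I_0}\max\{|\Gamma_j(x)|:\ x\in I_0,\ |x-\bar x_j|\le R\}$$

is continuous, with $\Theta(0)=0$ and $\Theta(l_0)>\delta$. Choose $R$ with $\Theta(R)=\delta$. Then every subinterval of $I_0$ of length at most $R$ is quiet.

*Contribution of one sensor.* Fix a sensor in $I_0$ and place the origin there. Let $l_j$ be the length of the part of its cell inside $I_0$, and write $[0,R']=[0,R]\cap I_0$. Put

$$\kappa=\sup_{0<x\le R'}\frac{|\Gamma_j(x)|}x<\infty,\qquad G(x)=\frac{\Gamma_j(2x)-\Gamma_j(x)}x.$$

We have $G(0+)=0$ and $G(4r)-G(2r)=\langle g_j,w_r\rangle$. Hence, for $0<x\le R'/2$,

$$G(x)=\sum_{r=x/4,\,x/8,\,\dots}\langle g_j,w_r\rangle.$$

Each term is at most $3Kr$ in modulus, so the terms with $r<\varepsilon_1$ contribute at most $6\eta_1$. The terms with $2r\ge h$ vanish. At most $C\ln(2+l_j/\varepsilon_1)$ terms remain, and Lemma 4 applies to each of them. At most two of these have $8r>h$. Therefore

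$$|G(x)|\le C\eta_1\ln(2+l_j/\varepsilon_1)+C\delta\kappa.$$

Since $\Gamma_j(x)/x=\sum_{i\ge1}2^{-i}G(2^{-i}x)$, the same bound holds for $\kappa$. For small $\delta$ the last term can be absorbed, which gives

$$\kappa\le C\eta_1\ln(2+l_j/\varepsilon_1).$$

The left side of the sensor is treated in the same way.

*Summation.* Put $Q=N_0\eta_1l_0$. Summing over the sensors in $I_0$, and using $\sum l_j\le l_0$ and the concavity of the logarithm, we get

$$\delta=\Theta(R)\le CQ\ln\Big(2+\frac{1024k}{Q}\Big).$$

For $Q\le1$, the right side is at most $CQ\ln(2+k)+CQ\ln(1/Q)$. Since $\delta$ is an absolute constant, it follows in all cases that $Q\ge c/\ln(2+k)$. Thus

$$N\ge\frac{lQ}{4\eta_1l_0^2}\ge\frac{c\,lM^2}{b^3\ln(2+k)\sqrt\Lambda}.$$

Together with (27), this proves (15). ∎

**Remark 3.** In [6, Examples 2 and 3] the shape also depends on the measured value. Suppose that $\varphi^j=\varphi^j(x,z(\bar x_j,t))$ is Lipschitz in its second argument near zero, uniformly in $x$. Then (15), applied to $\varphi^j(x,0)$, is necessary even for robust Lyapunov stability of the origin. Indeed, if (15) fails, then for some admissible periodic plant the period map has the form $X\mapsto\mathcal MX+O(\|X\|^2)$, where $\mathcal M$ has spectral radius greater than one and the constant depends on the system. Such a map is unstable at zero [11, Sec. 5.1].

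## VI. Well-posedness of the closed-loop system

Write (1), (3) as a first-order equation for $(z,z_t)$ in $H_0^1(0,l)\times L_2(0,l)$. The undamped string generates a unitary group in the energy norm. The feedback is a bounded finite-rank operator on this space, since $\|u\|\le Kl\|z_x\|$.

The embedding $H_0^1\subset\mathcal C[0,l]$ shows that $(z,z_t)\mapsto\phi z-dz_t$ is locally Lipschitz into $L_2$, uniformly on bounded time intervals. It also grows at most linearly. The contraction principle and Gronwall's inequality therefore give a unique global mild solution for all initial data of finite energy. All solutions above are understood in this sense.

## VII. Examples

We now find the least number of sensors within each of the two earlier families of shapes. Here $b$ is small, and $r_0=C_2\varepsilon_1$, where $C_2$ is a large absolute constant.

For a weakly stabilizing law, $Kr_0^2=C_2^2\Lambda e^{-\Lambda}$ is small. So all intervals of length at most $8r_0$ are quiet, and $r_0<l_0$ by Lemma 3. If $\varphi^j\ge1/2$ on the support of $w_{r_0}$, then $\langle g_j,w_{r_0}\rangle\ge\frac32C_2\eta_1$. Lemma 4 therefore gives the following restriction.

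**(R)** If a sensor is at distance at least $r_0/100$ from both ends of the string, then $g_j\ge K/2$ cannot hold on an interval of length $8r_0$ adjacent to that sensor.

### A. The constant shape

By (R), the cell of every such sensor has length at most $16r_0$. An interval without sensors is quiet, so by Lemma 3 the remaining cells have total length at most $4l_0$. Hence, using $k\ge c$,

$$N\ge\frac{c\,lK}{b\sqrt\Lambda}\ge\frac{c\,lM^2}{b^3\sqrt{\ln\nu}}.$$

Conversely, take equal cells, central sensors and

$$K=8\Omega^2,\quad m=\tfrac14\ln\nu,\quad \eta=\frac{b\sqrt m}{16},\quad N=\Big\lceil\frac{lK}{2\eta}\Big\rceil,\quad \rho=\frac\Delta2.$$

Then (6) and (7) hold, and $\mu=l\eta\nu^{1/4}/2\to0$ as $b\to0$. So Theorem 1(a) applies, and the last lower bound is attained in order.

This law has $\int|g|=128\,lM^2/b^2$. By Theorem 2, no other shape can reduce the area under the gain profile by more than a constant factor.

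### B. The cosine shape

Restriction (R) gives $\rho_j\le16r_0$, so $\int g=K\sum_j\rho_j\le CNb\sqrt\Lambda$. By (15),

$$N\ge c\,\frac{lM}b\Big(1+\frac\nu{\sqrt\Lambda}\Big).$$

For $k\ge k_0$ this order is attained. To see this, repeat the proof of Theorem 1(b) with $\rho_j=\rho=\eta/K$ and $\Delta_0=\min\{1/(2\Omega),\eta/(8\Omega^2)\}$. Then $\int g_j=\eta$ and again $\rho/\Delta_0\le Ck^{-1/4}$, so (6)–(8) hold.

### C. Comparison

The table gives the least number of sensors for small $b$, up to absolute factors.

| Shape | Gain | Least $N$ divided by $lM/b$ |
|---|---|---|
| Constant | best choice of $K$ | $\nu/\sqrt{\ln\nu}$ |
| Cosine, best widths | any $k\ge k_0$ | $1+\nu/\sqrt\Lambda$ |
| Best of all shapes, attained by (4) | any $k\ge k_0$ | $1+\nu/(\sqrt\Lambda\,\ln k)$ |

For example, let $K=b^{-p}$ with fixed $p>2$, $l$ and $M$. The cosine shape needs $b^{-3}(\ln\frac1b)^{-1/2}$ sensors in order. The shape (4) needs $b^{-3}(\ln\frac1b)^{-3/2}$, and no shape does better. Thus polynomial gains improve the order $b^{-3}$ only by logarithmic factors.

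The smallest possible order, $lM/b$, is reached by (4) once $\ln k$ is of order $\nu^{2/3}$. The cosine shape requires $\ln k$ of order $\nu^2$, and the constant shape never reaches it.

## VIII. Conclusions

For a weakly damped uncertain string with fixed ends, we have found the order of the least number of point sensors for static laws of the form (3). The result is uniform over all gain bounds $K\ge k_0M^2/b^2$, and no such law is stabilizing when $K<cM^2/b^2$.

Parametric resonance fixes the total area that the gain profile must have. On quiet intervals, flutter limits the area at distances of order $r$ from a sensor to about $b\sqrt{\ln(1/(br))}$. An order-optimal shape therefore spreads its area over many scales, as (4) does.

The constants have not been optimized. The lower bounds do not address dynamic controllers, overlapping shapes, or plants with a prescribed upper bound on the elasticity.
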